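# Aggregated Ranking with Heterogeneous Smooth Preferences from Two Comparisons per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the ranking of items by their average score in a Bradley–Terry–Luce (BTL) model where each user has a separate preference function of unobserved, $r$-dimensional item features. Existing inference for this model needs a diverging number of comparisons from every user. We show that two random comparisons per user suffice when the preference functions are Hölder smooth of order $s>1/2$ and the features fill a cube. With $d_2$ items and $N\le d_2^{2+s/r}$ comparisons in total, a polynomial-time estimator recovers all average scores with entrywise error $O((d_2\log d_2/N)^{\gamma/2})$, where $\gamma$ can be taken close to one when $s/r$ is large. This yields simultaneous confidence intervals for the ranks, without rank, eigengap, incoherence or symmetry conditions. We also prove three lower bounds. For $s\ge r$, a loss of order $r/s$ in the exponent is unavoidable with any fixed number of comparisons per user. One comparison per user does not allow uniformly consistent estimation for any $s$. Two comparisons do not allow it when $s<1/3$. The main tool is a quadrature rule that turns pooled win rates into average score gaps, with only second-order sensitivity to errors in the item locations.

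## 1 Introduction

Conference reviewing and the evaluation of language models both call for one ranking that represents many people who disagree. A natural target is the ranking by average score. Fitting a single BTL model to the pooled data does not deliver it, because that fit orders items by Borda count (Siththaranjan et al., 2024; Gölz et al., 2025). Learning each person's scores is also unrealistic, because most people answer very few questions.

Fan, Kwon and Zhu (2025) model the score of user $i\in[d_1]$ for item $j\in[d_2]$ as $g_i(\eta_j)$, with an unknown smooth function $g_i$ and a latent feature $\eta_j\in\mathbb R^r$. They estimate each user's comparison probabilities, invert the link, debias, and average. Their conditions require the number $m$ of comparisons per user to diverge, and the total $N=md_1$ to grow faster than $d_2^2$. For exactly low-rank scores, Li et al. (2026) reduce the total to nearly $d_1+d_2$, but $m$ must still diverge. Earlier work on collaborative ranking also aims at individual preferences (Katz-Samuels and Scott, 2018; Negahban et al., 2018).

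For bounded $m$, the general results are negative. One comparison per user does not identify average scores (Gölz et al., 2025). Even with two items, resolving a gap $\Delta$ requires some users to repeat a comparison on the order of $\log(1/\Delta)$ times (Aiyer and Shao, 2026). The closest positive results use observed features and linear or symmetric heterogeneity (Fox et al., 2012; Aouad et al., 2025; Ge et al., 2026).

We show that the nonparametric latent structure removes this obstacle. Suppose the preference functions have smoothness $s>1/2$, the features fill a cube, and $N\le d_2^{2+s/r}$. Then, for every $m\ge2$, all average scores can be estimated with entrywise error of order

$$
\Big(\frac{d_2\log d_2}{N}\Big)^{\gamma/2}\qquad\text{for every}\quad 0<\gamma<\gamma^\star:=\Big(1-\frac1{2s}\Big)\Big(\frac{2s}{2s+r}\Big)^2 .
$$

The value $\gamma=1$ is the rate for identical users (Chen et al., 2019). Thus, for very smooth preferences, heterogeneity costs almost nothing in the exponent, even though no individual can be learned.

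We complement this with lower bounds. When $s\ge r$ and $m\ge2$ is fixed, the best possible $1-\gamma$ is of order $r/s$. When $s>1/2$ and $m$ is fixed, uniform consistency over the model is possible exactly when $m\ge2$ and $d_1/(d_2\log d_2)\to\infty$.

Our strategy never inverts the link. We use the dependence between a user's two answers to assign local coordinates to the items. We then express an average score gap as a linear combination of pooled win rates. The weights are chosen so that coordinate errors have only a second-order effect. We call this *orthogonal quadrature*.

Several ingredients have precedents. Fox et al. (2012) identify random coefficients from behavior near indifference. Cao et al. (2023) estimate a Gram matrix from two observations per row. Our weights are summation-by-parts operators from numerical analysis (Kreiss and Scherer, 1974; Fisher and Carpenter, 2013; Hicken et al., 2016). Their insensitivity is a form of Neyman orthogonality; see Bonhomme et al. (2024) for its use with incidental parameters. Treating a matrix of comparison probabilities as approximately low-rank follows Fan, Kwon and Zhu (2025).

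Section 2 states the model and Section 3 constructs the estimator. Section 4 gives the upper and lower bounds, and Section 5 gives the confidence intervals. The appendix contains the proofs.

We write $d=d_2$ and $Q=[0,1]^r$. Cubes are closed and axis-parallel, and distances in $Q$ use the maximum norm. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the entrywise maximum, and $\|\cdot\|_Q$ the supremum over $Q$. The space $\mathcal P_M$ consists of the polynomials in $r$ variables of degree at most $M$. We abbreviate $d_1^{-1}\sum_i$ by $\operatorname{avg}_i$. Unless stated otherwise, constants, including those in $\lesssim$, depend only on $\gamma$ and the parameters $s,r,L,\kappa$ below.

## 2 Model

Let $\Theta_{ij}=g_i(\eta_j)$ with $\eta_j\in Q$. The functions and features are deterministic and unobserved. The target is the centered aggregated preference

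$$
\bar\theta_j=\operatorname{avg}_i\Big(\Theta_{ij}-\frac1d\sum_{l=1}^d\Theta_{il}\Big),\qquad j\in[d].
$$

Put $k=\lceil s\rceil-1$. The class $\mathcal H^s(L)$ consists of the functions on $Q$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$.

**Assumption 2.1 (Smooth preferences).** Every $g_i$ belongs to $\mathcal H^s(L)$.

**Assumption 2.2 (Items fill the feature space).** For some $\kappa\in(0,1]$, every cube in $Q$ of volume $v\ge \log d/(\kappa d)$ contains the features of at least $\kappa dv$ items.

Independent features with a density bounded below satisfy Assumption 2.2 with high probability for small $\kappa$, by Chernoff's bound on dyadic cubes. Some condition of this kind is needed. If all features sit at two points, the obstruction of Aiyer and Shao (2026) applies.

Write $\tau(u)=\tanh(u/2)=2\sigma(u)-1$, where $\sigma$ is the logistic function.

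**Assumption 2.3 (Random pairs and BTL answers).** Each user receives $m$ pairs $(J,J')$, uniform on $[d]^2$. For each pair, user $i$ reports $y\in\{-1,1\}$ with conditional mean $\tau(\Theta_{iJ}-\Theta_{iJ'})$. All triples $(J,J',y)$ are independent.

A pair with $J=J'$ produces a fair coin flip. We sample with replacement, in place of the Erdős–Rényi design of Fan, Kwon and Zhu (2025), and every user gives exactly $m$ answers. Define

$$
\xi=\sqrt{\frac{d\log d}{N}}+\Big(\frac{\log d}{d}\Big)^{s/r+1/2},\qquad \beta=\frac{2s}{2s+r},\qquad \epsilon=\xi^{\beta^2}.
$$

The second term of $\xi$ reflects the spacing between items. It is of smaller order than the first when $N\le d^{2+s/r}$.

## 3 Estimation Strategy

Let $\Phi_i(u)=d^{-1}\sum_l\tau(u-\Theta_{il})$, so that $B_{ij}=\Phi_i(\Theta_{ij})$ is user $i$'s Borda score for item $j$. The estimator uses two $d\times d$ matrices:

$$
P_{jl}=\operatorname{avg}_i\tau(\Theta_{ij}-\Theta_{il}),\qquad \Gamma_{jl}=\operatorname{avg}_iB_{ij}B_{il}.
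$$

Single answers carry information about $P$. Products of two answers from one user carry information about $\Gamma$.

### 3.1 Technical challenges with two comparisons per user

Averaging does not commute with the link, so $\tau^{-1}(P_{jl})$ need not equal $\bar\theta_j-\bar\theta_l$. However, $\tau(u)=u/2+O(u^3)$. If all users score $j$ and $l$ similarly, then $2P_{jl}$ is close to the average gap. This suggests adding win rates along a chain of similar items.

The difficulty is that similarity must be learned. Quadratic forms in $\Gamma$ are *squared* distances. An error $\epsilon$ in $\Gamma$ therefore locates items only to accuracy $\sqrt\epsilon$, and a bound that is linear in this error loses half of the exponent. Long chains also accumulate noise. We need a rule that takes long steps and depends on location errors quadratically.

### 3.2 Orthogonal quadrature as a solution

For an integer $M\ge1$, divide $Q$ into $(16rM^2)^r$ equal cubes, called *cells*.

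**Lemma 3.1.** *Let $z_1,z_2\in Q$ be arbitrary, and let $z_3,\dots,z_A$ consist of one point from each cell. From these points alone one can compute a skew-symmetric matrix $W$ with $\sum_{a,b}|W_{ab}|\lesssim M^{3r+2}$ and the following property. If $x_a=f(z_a)+\rho_a$ with $f\in C^\infty(Q)$, then for every $q\ge1$,*

$$
\Big|\sum_{a,b}W_{ab}\,\tau(x_a-x_b)-(x_1-x_2)\Big|\le CM^{3r+2}\Big(M^{-q}+\max_a\rho_a^2\Big).
$$

*The constant $C$ depends only on $q$, $r$ and bounds on finitely many derivatives of $f$.*

The same weights serve every user, so the inequality can be averaged over users. The win rates then become entries of $P$, and the squared residuals are controlled by $\Gamma$. These are exactly the quantities that two comparisons let us estimate.

### 3.3 Entrywise estimation of $P$ and $\Gamma$

Group each user's comparisons into disjoint couples, giving $n=d_1\lfloor m/2\rfloor\ge N/3$ couples in all. Write couple $t$ as $(J,J',y),(\tilde J,\tilde J',\tilde y)$. To estimate $X=P$, set $Z_t=y\,e_Je_{J'}^\top$. To estimate $X=\Gamma$, set $Z_t=y\tilde y\,e_Je_{\tilde J}^\top$.

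Split the couples into two samples by fair coin flips. Let $Y^1,Y^2$ be the sums of $2d^2Z_t/n$ over the two samples. Let $\Pi$ project onto the right singular vectors of $Y^1$ with singular values above $\lambda=C_\lambda d\xi$, and let $R$ be its rank. Let $S$ be the diagonal indicator of the indices $l$ with $\|\Pi e_l\|^2\le R/(d\xi^2)$. Define

$$
\tilde X=Y^2S\Pi,\qquad \mathcal V(h)=\Big\{v\in\mathbb R^d:\ \|v\|_1\le2,\ \|v\|_\infty\le \frac{2^{r+1}}{dh^r}\Big\}.
$$

With $\mathcal V=\mathcal V(\epsilon^{1/s})$, compute by linear programming

$$
\hat v_l\in\arg\min_{v\in\mathcal V}\ \max_{w\in\mathcal V}\big|(e_l-v)^\top\tilde Xw\big|,\qquad \hat X_{jl}=e_j^\top\tilde X\hat v_l .
$$

This combines singular value thresholding (Chatterjee, 2015; Xu, 2018) with a signed version of neighborhood smoothing (Zhang et al., 2017).

**Proposition 3.2.** *Suppose Assumptions 2.1–2.3 hold, $m\ge2$, $C_\lambda$ is a large enough constant, and $\xi$ is below a small enough constant. With probability $1-O(d^{-10})$,*

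$$
\|\hat P-P\|_\infty+\|\hat\Gamma-\Gamma\|_\infty\lesssim\epsilon .
$$

### 3.4 Formal Estimation Procedure

Given $s>1/2$ and $0<\gamma<\gamma^\star$, choose $0<\iota<1/(4s)$ such that

$$
\beta^2\Big(1-\frac1{2s}-(5r+2)\iota\Big)\ge\gamma. \tag{3.1}
$$

Set $M=\lceil\epsilon^{-\iota}\rceil$, and let $\mathcal Z$ be the grid in $Q$ with spacing $1/\lceil1/\epsilon\rceil$. Put $D=\dim\mathcal P_k$. Fix $D$ reference points in $Q$ at which interpolation in $\mathcal P_k$ is uniquely solvable. Let $\Lambda$ be one plus the largest absolute coefficient of their Lagrange polynomials.

A *frame* consists of $D$ items $j_1^\circ,\dots,j_D^\circ$ and $D$ points of $\mathcal Z$ whose Lagrange polynomials $\ell_1,\dots,\ell_D\in\mathcal P_k$ exist and have coefficients bounded by $\Lambda$. A *node* $(j,z)\in[d]\times\mathcal Z$ *fits* the frame if

$$
u^\top\hat\Gamma u\le C_{\rm fit}\,\epsilon,\qquad u=e_j-\sum_{t=1}^D\ell_t(z)e_{j_t^\circ}. \tag{3.2}
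$$

If $\xi$ exceeds a small constant $c_0$, return $\hat\theta=0$. Otherwise proceed as follows.

**Step 1:** Compute $\hat P$ and $\hat\Gamma$.

**Step 2:** Accept a frame if every cell contains the position of a fitting node. Link two items if both occur in fitting nodes of one accepted frame.

**Step 3:** For each linked pair $(j,l)$, choose such a frame. Choose fitting nodes $(j_a,z_a)_{a\le A}$ with $j_1=j$, $j_2=l$, and one further node in each cell. Items may repeat. With $W$ from Lemma 3.1, set

$$
\hat\Delta_{jl}=\sum_{a,b}W_{ab}\hat P_{j_aj_b}.
$$

**Step 4:** For each item, add the $\hat\Delta$'s along a shortest path of links from that item to item 1. Center the resulting vector to obtain $\hat\theta$. Return zero if the graph is disconnected.

There are at most $(d|\mathcal Z|)^D$ frames, and $1/\epsilon$ is at most polynomial in $d$. The running time is therefore polynomial in $d$ and $N$ for fixed parameters. Its exponent is large, and we do not claim that the procedure is practical.

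## 4 Entrywise Error Bounds

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold with $s>1/2$ and $m\ge2$, and let $0<\gamma<\gamma^\star$. For suitable constants $C_\lambda,C_{\rm fit},c_0,C_\star$ depending only on $(s,r,L,\kappa,\gamma)$, with probability $1-O(d^{-10})$,*

$$
\|\hat\theta-\bar\theta\|_\infty\le C_\star\left\{\sqrt{\frac{d\log d}{N}}+\Big(\frac{\log d}{d}\Big)^{s/r+1/2}\right\}^{\gamma}.
$$

The users need not be random, and their functions need not resemble one another.

The low-rank model $g_i(x)=u_i^\top x$, with fixed $r$ and bounded $u_i$, satisfies Assumption 2.1 for every $s$. Suppose its features satisfy Assumption 2.2 and $N$ is at most polynomial in $d$. Then two comparisons per user give error $O((d\log d/N)^{\gamma/2})$ for every $\gamma\in(0,1)$.

We now turn to lower bounds. Call an error $\delta$ *unavoidable* if, for every estimator, some instance satisfying Assumptions 2.1–2.3 has $\mathbb P(\|\hat\theta-\bar\theta\|_\infty\ge\delta)\ge1/3$.

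**Theorem 4.2.** *Fix $s>0$, $r$ and $m$. Let $\kappa\le2^{-2r-1}$ and $L\ge L_0(s,r)$, for a suitable constant $L_0$. There is $c=c(s,r,m)>0$ such that the following hold for all large enough $d_1$ and $d$.*

1. *If $N\le d^{2+s/r}$, the error $c\min\{1,\sqrt{d\log d/N}\}^{8s/(8s+r)}$ is unavoidable.*
2. *If $m=1$, the error $c$ is unavoidable.*
3. *If $m=2$ and $s<1/3$, the error $c$ is unavoidable, even when the features are observed.*

Take $s\ge r$, a fixed $m\ge2$, and $N\le d^{2+s/r}$. The two theorems place the best exponent of $\sqrt{d\log d/N}$ between $1-3r/(2s)$ and $1-r/(9s)$. They also determine when consistency is possible.

**Corollary 4.3.** *Fix $s>1/2$ and $m$, take $L,\kappa$ as in Theorem 4.2, and let $d_1,d\to\infty$. An estimator that is entrywise consistent, uniformly under Assumptions 2.1–2.3, exists if and only if $m\ge2$ and $d_1/(d\log d)\to\infty$.*

We do not determine the exact minimax exponent. We also leave open whether two comparisons suffice when $1/3\le s\le1/2$.

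## 5 Uncertainty Quantification

Let $\delta=C_\star\xi^\gamma$, and let $\bar r_j$ be the rank of $\bar\theta_j$ in decreasing order, with ties broken arbitrarily. As in Fan, Kwon and Zhu (2025), we convert simultaneous intervals for score gaps into intervals for ranks:

$$
\hat r_j^{\,-}=1+\#\{l:\hat\theta_l-\hat\theta_j>2\delta\},\qquad \hat r_j^{\,+}=d-\#\{l:\hat\theta_j-\hat\theta_l>2\delta\}.
$$

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, with probability $1-O(d^{-10})$, every item $j$ satisfies*

$$
|\hat\theta_j-\bar\theta_j|\le\delta,\qquad \hat r_j^{\,-}\le\bar r_j\le\hat r_j^{\,+},\qquad \hat r_j^{\,+}-\hat r_j^{\,-}\le\#\{l\ne j:|\bar\theta_l-\bar\theta_j|\le4\delta\}.
$$

*On the same event, $\hat\theta$ selects the true top $K$ items whenever the $K$th and $(K+1)$th largest scores differ by more than $2\delta$.*

Theorem 4.2 also limits the width of any uniformly valid simultaneous band with coverage at least $0.9$, because the midpoints of such a band form an estimator.

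The aggregated intervals of Fan, Kwon and Zhu (2025) have standard errors of order $d/\sqrt N$. At $N=d^3$ this is $d^{-1/2}$, whereas $\delta$ is $d^{-\gamma}$ up to logarithms when $s\ge r$. At $N=d^{3/2}$ their conditions fail, while $\delta$ still vanishes polynomially.

The guarantees differ in kind. They obtain normal limits, cover individual users, and do not impose Assumption 2.2. Our intervals are conservative and require $(s,r,L,\kappa)$, but they need no spectral conditions and hold with $m=2$.

# APPENDIX

## A Technical Lemmas

We use four standard facts.

- **Markov's inequality.** Every first partial derivative of $p\in\mathcal P_M$ is bounded on $Q$ by $2M^2\|p\|_Q$.
- **Simultaneous approximation.** For $F\in C^\infty(Q)$ and $q\ge1$, some $p\in\mathcal P_M$ has $\|F-p\|_Q+\|\nabla F-\nabla p\|_Q\le CM^{-q}$. The constant depends only on $q,r$ and bounds on finitely many derivatives of $F$. To see this, truncate the Chebyshev series, whose coefficients decay faster than any power, and apply Markov's inequality termwise.
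- **Composition.** If $g\in\mathcal H^s(L)$ and $F$ has bounded derivatives of every order, including order zero, then $F\circ g\in\mathcal H^s(C)$. Here $C$ depends only on $s,r,L$ and those bounds.
- **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $E_t$ be independent centered matrices with dimensions at most $d$ and norms at most $b$. Suppose $\|\sum\mathbb E E_tE_t^\top\|$ and $\|\sum\mathbb E E_t^\top E_t\|$ are at most $V$. Then $\|\sum E_t\|\lesssim\sqrt{V\log d}+b\log d$ with probability $1-O(d^{-11})$.

The next lemma is the norming-set argument of Jetter et al. (1999).

**Lemma A.1.** *Suppose every point of $Q$ is within $1/(4rM^2)$ of one of the points $z_a\in Q$. Then $\|p\|_Q\le2\max_a|p(z_a)|$ on $\mathcal P_M$. Moreover, every linear functional on $\mathcal P_M$ bounded by $\|\cdot\|_Q$ has the form $p\mapsto\sum_a\omega_ap(z_a)$ with $\|\omega\|_1\le2$.*

*Proof.* By Markov's inequality, $p$ changes by at most $\|p\|_Q/2$ between a maximizer of $|p|$ and the nearest $z_a$. This proves the first claim. The functional thus has norm at most 2 on the subspace $\{(p(z_a))_a\}$ of $\ell_\infty$. Extend it by the Hahn–Banach theorem. ∎

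**Lemma A.2.** *Suppose Assumption 2.2 holds and $(\log d/d)^{1/r}\le h\le c$ for a small constant $c$. For each item $j$ there is $v_j\in\mathcal V(h)$ such that*

$$
\Big|f(\eta_j)-\sum_l(v_j)_lf(\eta_l)\Big|\lesssim L'h^s\qquad\text{for all }L'>0\text{ and }f\in\mathcal H^s(L').
$$

*Every $v\in\mathcal V(h)$ satisfies $\|v\|\lesssim(dh^r)^{-1/2}$.*

*Proof.* Put $q_0=4r(k+1)^2$. Take a cube in $Q$ of side $q_0\kappa^{-1/r}h$ containing $\eta_j$, and divide it into $q_0^r$ equal subcubes. Each contains at least $dh^r$ items. Select one item uniformly from each subcube.

After rescaling, Lemma A.1 gives weights on the selected items, of $\ell_1$ norm at most 2, that reproduce $p(\eta_j)$ for all $p\in\mathcal P_k$. Let $v_j$ be the expectation of these weights. An item lies in at most $2^r$ subcubes, so it is selected with probability at most $2^r/(dh^r)$. Hence $v_j\in\mathcal V(h)$.

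The first claim now follows by subtracting the Taylor polynomial of $f$ at $\eta_j$. The second follows from $\|v\|^2\le\|v\|_1\|v\|_\infty$. ∎

## B Proofs of Main Results

### B.1 Proof of Lemma 3.1

**Construction.** Let $c=e_1-e_2\in\mathbb R^A$ and $\partial p=(z_1-z_2)\cdot\nabla p$. Lemma A.1, applied with degree $2M$, gives $\omega$ with $\|\omega\|_1\le2$ and

$$
\sum_a\omega_ap(z_a)=\int_0^1p\big(z_2+t(z_1-z_2)\big)\,dt\qquad(p\in\mathcal P_{2M}).
$$

Such an $\omega$ can be found by linear programming. For $p\in\mathcal P_M$, define $(\mathcal Dp)_a=c_ap(z_a)-2\omega_a\partial p(z_a)$. By the fundamental theorem of calculus,

$$
\sum_ap(z_a)(\mathcal Dp)_a=p(z_1)^2-p(z_2)^2-\sum_a\omega_a\,\partial(p^2)(z_a)=0. \tag{B.1}
$$

For $x\in\mathbb R^A$, let $p_x\in\mathcal P_M$ be its least squares fit at the points $z_a$. The fit is unique by Lemma A.1. Define matrices $H,G$ by $Hx=(p_x(z_a))_a$ and $Gx=\mathcal Dp_x$. Then $H$ is an orthogonal projector. Equation (B.1) says that $x^\top HGx=0$ for all $x$, so $HG$ is skew-symmetric. Set

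$$
W=G-G^\top-HG,
$$

which is also skew-symmetric. If $x=Hx$, then $Wx=Gx-(HG)^\top x-HGx=Gx$. Therefore

$$
\sum_bW_{ab}\,p(z_b)=c_ap(z_a)-2\omega_a\partial p(z_a)\qquad(p\in\mathcal P_M). \tag{B.2}
$$

In particular, $W\mathbf 1=c$.

Lemma A.1 gives $\|p_x\|_Q\le2\|x\|$. Markov's inequality then gives $\|G\|\lesssim M^2$, and so $\|W\|\lesssim M^2$. Since $A\lesssim M^{2r}$, we obtain $\sum|W_{ab}|\le A^{3/2}\|W\|\lesssim M^{3r+2}$.

**Error bound.** Suppose $F\in C^\infty(Q)$ vanishes at $z_a$ together with its gradient. Approximating $F$ and $\nabla F$ simultaneously and using (B.2), we get

$$
\Big|\sum_bW_{ab}F(z_b)\Big|\le CM^{-q}\Big(\sum_b|W_{ab}|+|c_a|+|\omega_a|\Big). \tag{B.3}
$$

Let $\phi(u)=\tau(u)-u/2$. This function is odd, has a bounded second derivative, and satisfies $\phi(0)=\phi'(0)=\phi''(0)=0$. Skew-symmetry and $W\mathbf 1=c$ give $\frac12\sum W_{ab}(x_a-x_b)=x_1-x_2$. The error in the lemma is therefore $\sum W_{ab}\phi(x_a-x_b)$.

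Write $f_a=f(z_a)$. Since $\phi'$ is even and $W$ is skew-symmetric, Taylor's theorem expresses this error as

$$
\sum_a\sum_bW_{ab}\,\phi(f_a-f_b)+2\sum_a\rho_a\sum_bW_{ab}\,\phi'(f_a-f_b)+O\Big(M^{3r+2}\max_a\rho_a^2\Big).
$$

Both $z\mapsto\phi(f_a-f(z))$ and $z\mapsto\phi'(f_a-f(z))$ vanish at $z_a$ together with their gradients. By (B.3), the first two terms are at most $CM^{3r+2-q}(1+\max_a|\rho_a|)$ in absolute value. The inequality $|\rho|\le1+\rho^2$ completes the proof. ∎

### B.2 Proof of Proposition 3.2

Let $X$ be $P$ or $\Gamma$. Then $X^\top=\pm X$ and $\|X\|_\infty\le1$. By the composition fact, every column of $X$ has the form $(f(\eta_j))_j$ with $f\in\mathcal H^s(C)$.

The $Z_t$ are independent. Each equals $\pm e_Ue_V^\top$ with $(U,V)$ uniform on $[d]^2$. The matrices $d^2\,\mathbb EZ_t$ have entries in $[-1,1]$, and their average over $t$ is $X$.

**The subspace.** Let $X^1,X^2$ be the means of $Y^1,Y^2$ given the coin flips. Hoeffding's inequality shows that, with probability $1-O(d^{-10})$,

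$$
\|X^1-X\|_\infty+\|X^2-X\|_\infty\lesssim\sqrt{\log d/n}\lesssim\xi .
$$

Condition on such flips, which makes $Y^1$ and $Y^2$ independent. Matrix Bernstein, with $V\lesssim d^3/n$ and $b\lesssim d^2/n$, gives $\|Y^1-X\|\le\lambda/2$ for large $C_\lambda$. Hence $\|X(I-\Pi)\|\le2\lambda$.

Put $h_1=\xi^{\beta/s}$. Then $h_1\ge(\log d/d)^{1/r}$ and $h_1^s=\xi h_1^{-r/2}=\xi^\beta$. Piecewise Taylor approximation of the columns gives a matrix $X_0$ of rank $O(h_1^{-r})$ with $\|X-X_0\|_{\rm F}\lesssim dh_1^s$. By Weyl's inequality, $X$ has at least $R$ singular values above $\lambda/2$. Consequently

$$
R\le\operatorname{rank}(X_0)+4\|X-X_0\|_{\rm F}^2/\lambda^2\lesssim h_1^{-r},\qquad\text{so}\quad\sqrt R\,\xi\lesssim\xi^\beta .
$$

**The rows.** Decompose

$$
\tilde X-X=(Y^2-X^2)S\Pi+(X^2-X)S\Pi-X(I-S)\Pi-X(I-\Pi).
$$

We bound the norm of row $j$ of each term.

Given $Y^1$, row $j$ of the first term is a sum of independent centered vectors. Their norms are $O\big((d^2/n)\sqrt{R/d}/\xi\big)$, and their second moments sum to at most $4d^2R/n$. Bernstein's inequality bounds the sum by $C\sqrt{dR}\,\xi$.

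Row $j$ of the second term has norm $O(\sqrt d\,\xi)$. So does row $j$ of the third, because $\sum_l\|\Pi e_l\|^2=R$ implies that $S$ removes at most $d\xi^2$ indices.

For the fourth term, apply Lemma A.2 at scale $h_1$ to every column of $X$. This gives

$$
\|e_j^\top X(I-\Pi)\|\lesssim\lambda(dh_1^r)^{-1/2}+\sqrt d\,h_1^s\lesssim\sqrt d\,\xi^\beta .
$$

A union bound now yields, with probability $1-O(d^{-10})$,

$$
\max_j\|e_j^\top(\tilde X-X)\|\lesssim\sqrt d\,\xi^\beta. \tag{B.4}
$$

**The entries.** Put $h_2=\epsilon^{1/s}\ge h_1$, so that $\xi^\beta h_2^{-r/2}=\epsilon$. By (B.4) and Cauchy–Schwarz,

$$
|u^\top(\tilde X-X)w|\lesssim\|u\|_1\,\epsilon\qquad(u\in\mathbb R^d,\ w\in\mathcal V). \tag{B.5}
$$

Lemma A.2 at scale $h_2$ supplies $v_j\in\mathcal V$ with $\|(e_j-v_j)^\top X\|_\infty\lesssim\epsilon$. Comparing $\hat v_l$ with $v_l$ and using (B.5) twice, we find that $|(e_l-\hat v_l)^\top Xw|\lesssim\epsilon$ for all $w\in\mathcal V$. Since $X^\top=\pm X$,

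$$
|X_{jl}-e_j^\top X\hat v_l|\le|(e_j-v_j)^\top X(e_l-\hat v_l)|+|v_j^\top X(e_l-\hat v_l)|\lesssim\epsilon .
$$

One more use of (B.5) replaces $e_j^\top X\hat v_l$ by $\hat X_{jl}$. ∎

### B.3 Proof of Theorem 4.1

If $\xi>c_0$, the claim follows from $\|\bar\theta\|_\infty\le2L$. Otherwise we work on the event of Proposition 3.2. The rest of the proof is deterministic, so it does not matter that frames and nodes are chosen from the data.

For a frame, define $p_i=\sum_tB_{ij_t^\circ}\ell_t\in\mathcal P_k$. Its coefficients are bounded by $D\Lambda$. The vector $u$ in (3.2) has bounded $\ell_1$ norm, and so

$$
u^\top\hat\Gamma u=\operatorname{avg}_i\big(B_{ij}-p_i(z)\big)^2+O(\epsilon). \tag{B.6}
$$

**Every link is accurate.** On $[-L-1,L+1]$, the derivative $\Phi_i'$ is bounded below by a positive constant. The derivatives of $\Phi_i$ of each order are bounded, uniformly in $i$.

Fix a smooth function $\chi$ supported in $(-L-1,L+1)$ with $\chi(u)=u$ on $[-L,L]$. Let $\Psi_i=\chi\circ\Phi_i^{-1}$, extended by zero to $\mathbb R$. Its derivatives of each order are bounded uniformly in $i$, and $\Psi_i(B_{ij})=\Theta_{ij}$.

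Put $f_i=\Psi_i\circ p_i$. The derivatives of $f_i$ on $Q$ are bounded uniformly over users and frames. For the nodes chosen in Step 3,

$$
\Theta_{ij_a}=f_i(z_a)+\rho_{ia},\qquad|\rho_{ia}|\lesssim|B_{ij_a}-p_i(z_a)|.
$$

These nodes fit the frame, so (B.6) gives

$$
\operatorname{avg}_i\max_a\rho_{ia}^2\le\sum_a\operatorname{avg}_i\rho_{ia}^2\lesssim M^{2r}\epsilon .
$$

Apply Lemma 3.1 to each user with $q=\lceil1/\iota\rceil$, so that $M^{-q}\le\epsilon$, and average over users. Replacing $P$ by $\hat P$ adds an error $O(M^{3r+2}\epsilon)$. Every link therefore satisfies

$$
|\hat\Delta_{jl}-(\bar\theta_j-\bar\theta_l)|\lesssim M^{5r+2}\epsilon. \tag{B.7}
$$

This holds whether or not the positions $z_a$ resemble the true features.

**Nearby items are linked.** Let $h=\epsilon^{1/(2s)}$ and $h_0=(\log d/(\kappa d))^{1/r}$. Then $h_0\lesssim\epsilon^{1/s}=h^2$. Also $\epsilon\le h$, because $s>1/2$.

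Consider a cube $x_0+hQ\subset Q$. To each item $j$ in it, assign a point $z(j)\in\mathcal Z$ within $\epsilon$ of $(\eta_j-x_0)/h$. Every cube of side $h_0$ in $Q$ contains an item. Hence every point of $Q$ is within $h_0/h+\epsilon\lesssim h$ of an assigned point.

Since $\iota<1/(4s)$, the quantity $hM^2$ is small when $c_0$ is small. Thus every cell contains an assigned point. We can also choose $D$ items whose assigned points are so close to the reference points that, by continuity, they form a frame.

We have $\Phi_i\circ g_i\in\mathcal H^s(C)$. Its rescaled Taylor polynomial $T_i\in\mathcal P_k$ has bounded gradient, so every item in the cube satisfies

$$
|B_{ij}-T_i(z(j))|\lesssim h^s+\epsilon\lesssim\sqrt\epsilon .
$$

Interpolation reproduces $T_i$, and the Lagrange polynomials are bounded. Hence $|B_{ij}-p_i(z(j))|\lesssim\sqrt\epsilon$ as well. By (B.6), all nodes $(j,z(j))$ fit once $C_{\rm fit}$ is large enough. The frame is accepted, and any two items in the cube are linked.

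**Conclusion.** On the segment between any two features, take $O(1/h)$ points with spacing at most $h/3$. Each is within $h_0\le h/3$ of an item. Consecutive items are within distance $h$, so they lie in a common cube of side $h$ and are linked. The graph therefore has diameter $O(1/h)$.

Centering at most doubles the entrywise error. By (B.7) and (3.1),

$$
\|\hat\theta-\bar\theta\|_\infty\lesssim M^{5r+2}\epsilon/h\lesssim\epsilon^{1-1/(2s)-(5r+2)\iota}\le\xi^\gamma .\qquad∎
$$

### B.4 Proof of Theorem 4.2

Let $n_0=\lfloor(d/2)^{1/r}\rfloor$. Divide $Q$ into $n_0^r$ equal cubes and place one item at the center of each. A cube in $Q$ of side $h\ge2/n_0$ contains between $(hn_0/2)^r$ and $(2hn_0)^r$ of these items. For large $d$, Assumption 2.2 therefore holds wherever the other items lie. We put the other items at the origin unless stated otherwise.

In each part, the users' functions are drawn independently from a distribution on $\mathcal H^s(L_0)$. A lower bound on the error probability under this prior implies the same bound for some fixed set of users. Given a user's pairs, the answers have law

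$$
\mathbb P(y_1,\dots,y_m)=2^{-m}\sum_{I\subset[m]}\Big(\prod_{t\in I}y_t\Big)\,\mathbb E\prod_{t\in I}\tau_t,\qquad\tau_t=\tau\big(g(\eta_{J_t})-g(\eta_{J'_t})\big). \tag{B.8}
$$

**Part 1.** Let $\xi_0=\min\{1,\sqrt{d\log d/N}\}$. Put $h=c_1\xi_0^{2/(8s+r)}$ and $a=h^s$, where $c_1$ is a small constant. Let $\mathcal C$ be the central cube of side $h$.

By rescaling fixed smooth bumps, choose $u,v:Q\to[0,1]$ supported in $\mathcal C$ and points $x_0,x_1\in\mathcal C$ with

$$
u(x_0)=u(x_1)=v(x_1)=1,\qquad v(x_0)=0 .
$$

Let $g=\zeta u+wv$. The pair $(\zeta,w)$ equals $(a,a^2)$ or $(-a,a^2)$ with probability $1/4$ each, and $(0,-a')$ with probability $1/2$. Here $a'$ solves

$$
2\tau(a')=\tau(a+a^2)-\tau(a-a^2).
$$

This choice makes $\mathbb E\tau(g(x_0))=\mathbb E\tau(g(x_1))=0$. Taylor expansion gives $a'=a^2-a^4/4+O(a^6)$, so $|w|\le a^2$ and $\mathbb Ew=a^4/8+O(a^6)$. All these functions belong to $\mathcal H^s(L_0)$.

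Under hypothesis $H_0$, place $T=\lceil dh^r\rceil$ special items at $x_0$. Under $H_j$, move special item $j$ to $x_1$. The condition on $N$ gives $dh^r\ge c_1^rd^{7s/(8s+r)}$. For large $d$, it follows that $\log T\ge6s\log d/(8s+r)$ and that $\mathcal C$ contains $O(dh^r)$ items.

We compare (B.8) under $H_j$ and $H_0$. The laws agree if $j$ is not displayed. They also agree if $j$ is displayed once and no other displayed item lies in $\mathcal C$, since then only one $\tau_t$ can be nonzero, and it has mean zero. The remaining event has probability $O(h^r/d)$, where constants may now depend on $m$.

On that event, write $\tau_t=\tau(U_t+V_t)$, with $U_t$ coming from $\zeta u$ and $V_t$ from $wv$. The $U_t$ are the same under both hypotheses. Since $|V_t|\le a^2$,

$$
\prod_{t\in I}\tau_t=\prod_{t\in I}\tau(U_t)+\sum_{t\in I}V_t\,\tau'(U_t)\prod_{t'\in I\setminus\{t\}}\tau(U_{t'})+O(a^4).
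$$

The middle sum has mean $O(a^4)$ in every case:

- If $|I|=1$, use $\tau'(U_t)=1/2+O(a^2)$ and $\mathbb Ew=O(a^4)$.
- If $|I|=2$, the sum is odd in $\zeta$ and has mean zero.
- If $|I|\ge3$, each term is $O(a^4)$, because $|U_t|\le a$.

The two conditional laws thus differ by $O(a^4)$, and their probabilities are at least $4^{-m}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and summing over users gives

$$
\mathrm{KL}(H_j\,\|\,H_0)\lesssim d_1a^8h^r/d\le c_1^{8s+r}\log d .
$$

For small $c_1$, the divergence is at most $(\log T)/10$. By Fano's inequality, any rule misidentifies a uniformly chosen $j$ with probability at least $3/4$.

Under $H_j$, item $j$ exceeds the other special items in average score by $\operatorname{avg}_iw_i$. This average has variance at most $a^4/d_1$, and $d_1a^4\gtrsim d_1\xi_0^2\to\infty$. It therefore exceeds $a^4/10$ with probability tending to one. On that event, an estimator with error below $a^4/20$ identifies $j$. Since $a^4=c_1^{4s}\xi_0^{8s/(8s+r)}$, Part 1 follows.

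**Part 2.** We construct two feature values that have the same win rate against every opponent but different average scores. For $\delta\ne0$, let

$$
F_\delta(u)=\tau(u+\delta/2)-\tau(u-\delta/2)=\frac{2\sinh(\delta/2)}{\cosh u+\cosh(\delta/2)} .
$$

Consider the level set $F_\delta(u)+F_\delta(u')=2\tau(\delta)$ in $\mathbb R^2$. Along each ray from the origin, the absolute value of the left side decreases, with nonzero derivative away from the origin. It starts at $4|\tau(\delta/2)|>2|\tau(\delta)|$. Its limit is at most $2|\tau(\delta/2)|<2|\tau(\delta)|$.

By the implicit function theorem, the level set is a smooth closed curve. It passes through $\pm(\delta/2,\delta/2)$. Let $(g_\delta(x),\tilde g_\delta(x))$ move smoothly along it, from $-(\delta/2,\delta/2)$ to $(\delta/2,\delta/2)$, as the first coordinate of $x$ goes from 0 to 1.

Draw $\delta=2$ with probability $\tau(1)/(\tau(1)+\tau(2))$, and $\delta=-1$ otherwise. Then draw $g$ uniformly from $\{g_\delta,\tilde g_\delta\}$. These four functions belong to $\mathcal H^s(L_0)$ for a suitable $L_0$. For every $x\in Q$,

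$$
\mathbb E\tau\big(g(e_1)-g(x)\big)-\mathbb E\tau\big(g(0)-g(x)\big)=\mathbb EF_\delta(g(x))=\mathbb E\tau(\delta)=0 .
$$

On the other hand, strict concavity of $\tau$ on $(0,\infty)$ gives

$$
\mu:=\mathbb E\big[g(e_1)-g(0)\big]=\frac{2\tau(1)-\tau(2)}{\tau(1)+\tau(2)}>0 .
$$

Place two items at $0$ and $e_1$. When $m=1$, exchanging their features leaves (B.8) unchanged. As $d_1\to\infty$, their average score gap converges in probability to $\mu$ under one assignment and to $-\mu$ under the other. Under at least one assignment, any estimator has error at least $\mu/4$ with probability at least $1/2-o(1)$.

**Part 3.** We construct a population whose win rates all equal $1/2$ but whose average preference is not constant. The exponent $1/3$ arises from cubic increments across scales, as in the analysis of Onsager's conjecture (Eyink, 1994).

Let $\psi(t)=\cos t+\sin2t$, and let $U$ be uniform on $[0,2\pi]$. Direct calculation gives

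$$
\mathbb E\big(\psi(U+t)-\psi(U)\big)^3=-3\big(\sin t-\tfrac12\sin2t\big).
$$

Since $\tau(u)=u/2-u^3/24+O(u^5)$, for small $a>0$ we have

$$
\pi_a(t):=8a^{-3}\,\mathbb E\tau\big(a\psi(U+t)-a\psi(U)\big)=\sin t-\tfrac12\sin2t+E_a(t).
$$

The function $E_a$ is odd and $2\pi$-periodic, and its first three derivatives are $O(a^2)$. Its $\nu$th sine coefficient is therefore $O(a^2\nu^{-3})$.

Consider the Banach space of sine series with norm $\|\sum_{\nu\ge1} c_\nu\sin\nu t\|_*=\sum|c_\nu|\nu^{3s}$. Then $\|E_a\|_*\lesssim a^2$. Replacing $t$ by $\nu t$ multiplies the norm by $\nu^{3s}$.

Put $a_\nu=a_0\nu^{-s}$, and let $\mathcal T$ be the linear map that sends $\sin\nu t$ to $\pi_{a_\nu}(\nu t)$. Because $s<1/3$, for small $a_0$ we have

$$
\|\mathcal T-I\|\le2^{3s-1}+Ca_0^2<1 .
$$

Hence $\mathcal T$ is invertible. The restriction of $\tau$ to $[-1,1]$ extends to a smooth, odd, $2\pi$-periodic function, which lies in this space. It follows that there are coefficients with $\sum|c_\nu|\nu^{3s}<\infty$ and

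$$
\tau(t)+\sum_\nu c_\nu\,\pi_{a_\nu}(\nu t)=0\qquad(|t|\le1). \tag{B.9}
$$

Let $Z=1+8\sum_\nu|c_\nu|a_\nu^{-3}$, which is finite, and write $x^{(1)}$ for the first coordinate of $x$. Take $g(x)=x^{(1)}$ with probability $1/Z$. For each $\nu$, take $g(x)=\operatorname{sign}(c_\nu)\,a_\nu\psi(\nu x^{(1)}+U)$ with probability $8|c_\nu|a_\nu^{-3}/Z$. All these functions belong to $\mathcal H^s(L_0)$.

By (B.9), $\mathbb E\tau(g(x)-g(x'))=0$ for all $x,x'\in Q$, whereas $\mathbb Eg(x)=x^{(1)}/Z$. Replacing $g$ by $-g$ preserves the first moments in (B.8), which are zero, and it preserves the second moments. When $m=2$, the two populations therefore generate the same data law with the same features. Their mean score gaps between items at $e_1$ and $0$ are $1/Z$ and $-1/Z$. The conclusion follows as in Part 2. ∎

### B.5 Proofs of Corollaries 4.3 and 5.1

Sufficiency in Corollary 4.3 follows from Theorem 4.1. The necessity of $m\ge2$ is Part 2 of Theorem 4.2. If $d_1/(d\log d)$ is bounded along a subsequence, Part 1 gives an unavoidable constant error along that subsequence.

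For Corollary 5.1, work on the event $\|\hat\theta-\bar\theta\|_\infty\le\delta$. An estimated gap larger than $2\delta$ has the correct sign, which proves coverage. The difference $\hat r_j^{\,+}-\hat r_j^{\,-}$ counts the items $l\ne j$ with $|\hat\theta_l-\hat\theta_j|\le2\delta$, and each of these has $|\bar\theta_l-\bar\theta_j|\le4\delta$. Finally, a true gap larger than $2\delta$ keeps its sign in $\hat\theta$, which proves the top-$K$ claim. ∎
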